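# Information Retained by the Conjugate Kernel and Neural Tangent Kernel of Linear-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limit spectra found by Fan and Wang for random networks of linear width, the input Gram matrix is damped by a factor $b_\sigma^2<1$ at each layer. We ask how much more dependence on the data a finer theory could uncover. For the Conjugate Kernel, the answer is at most a constant factor. For a class of activations containing the smooth sigmoidal ones, and for width $d$ at least a constant multiple of the sample size $n$, we show that the depth-$L$ kernels of two approximately orthonormal data sets $X,\tilde X$ are at total variation distance of order $\min(1,\sqrt d\,b_\sigma^{2L}\|X^\top X-\tilde X^\top\tilde X\|_F)$. This holds at both fixed and growing depth, it bounds the performance of every algorithm that reads the kernel, and it is false at sublinear width. The Neural Tangent Kernel behaves in the opposite way. Beyond an explicit logarithmic depth, its off-diagonal part is dominated by the error term in Fan and Wang's approximation. We compute the size of this term and show that it reveals the variance of the input spectrum up to stretched-exponential depth.

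## 1 Introduction

Two kernel matrices are central to the theory of wide neural networks. The *Conjugate Kernel (CK)* collects the inner products of the features in the last hidden layer. The *Neural Tangent Kernel (NTK)* collects those of the gradients of the output with respect to the weights.

Fan and Wang [1] determined the limit spectra of both matrices at initialization, when the width is proportional to the sample size. In their description, a layer replaces a Gram matrix $K$ by $(1-b_\sigma^2)\mathrm{Id}+b_\sigma^2K$ and then adds sampling noise, where $b_\sigma$ is the mean slope of the activation. The nonlinear part of the activation carries nothing about the data.

A limit spectrum is a coarse summary of a matrix, however. The network is a deterministic function of its input, and it expands small perturbations from layer to layer. A more refined statistic might therefore see much more of the data than the spectrum does. We study how far such an improvement can go.

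### 1.1 Summary of contributions

Our first result is an information-theoretic limit for the CK. We determine, up to constant factors, the total variation distance between the laws of the CK under two data sets. The constants do not depend on sample size, width or depth. The answer is the one we would get from observing $b_\sigma^{2L}X^\top X$ with independent Gaussian noise of variance $1/d$ in each entry. So no statistic of the eigenvalues, eigenvectors or entries improves on the gain $b_\sigma^{2L}$ found in [1]. The result requires $n/d$ to be below a constant, and we show by example that such a requirement is necessary.

Our second result shows that the same conclusion is false for the NTK. Let $a_\sigma>1$ be the mean squared slope of the activation. Once $a_\sigma^L\gg\sqrt n$, the NTK is no longer approximated by the linear combination of CK matrices used in [1]. We give an exact formula for the squared off-diagonal mass of the normalized NTK in this range. It is an affine function of the variance of the input spectrum, with a slope that does not decay with depth.

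### 1.2 Related literature

The spectral theory at linear width began with one hidden layer [2, 3]. The multi-layer result of [1] has since been refined to deterministic equivalents for the resolvent [4, 5], and to outlier eigenvalues and their eigenvectors [6]. These works compute particular statistics at fixed depth. They do not bound what other statistics could reveal.

At infinite width, the geometric decay of correlations defines the depth scale of [7, 8]; see [9] for the NTK and [10] for recent developments. At finite width, [11] treats two inputs with sign activations, and [12] studies the Markov chain of Gram matrices of a fixed number of inputs. Convergence in total variation for deep Gaussian processes, also on a fixed number of inputs, is proved in [13, 14]. A cutoff in depth was observed numerically for very narrow networks in [15]. For batch-normalized networks, [16] assumes geometric ergodicity and deduces spectral bounds when $d\gtrsim n^2$. Moments of NTK entries for deep ReLU networks are studied in [17, 18].

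We know of no earlier sharp total variation estimate with $n$ proportional to $d$. Gaussian approximation of the Gram matrix is unavailable there, since even a Wishart matrix requires $d\gg n^3$ [19].

Our proofs borrow several ideas. Combining contraction with one smoothing step is the principle of one-shot coupling [20], and our paired derivative bounds resemble Lasota–Yorke inequalities [21]. Appendix B adapts [1, Appendix D] to unbounded depth, and uses a Hermite bound for the least eigenvalue as in [22]. Appendix E uses Gaussian conditioning as in [23].

## 2 Background

### 2.1 Network model and kernel matrices

We use the model of [1], with $L$ hidden layers of common width $d$. For inputs $X=X_0=(x_1,\dots,x_n)\in\mathbb R^{d_0\times n}$, set
$$X_\ell=d^{-1/2}\sigma(W_\ell X_{\ell-1}),\qquad K_\ell=X_\ell^\top X_\ell .$$
The outputs are $w^\top X_L$. All entries of $W_1,\dots,W_L,w$ are independent $\mathcal N(0,1)$.

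Let $x_\alpha^\ell$ be column $\alpha$ of $X_\ell$, and let $D^\ell_\alpha=\operatorname{diag}\sigma'(W_\ell x_\alpha^{\ell-1})$. Define $S_\ell$ by its columns
$$s^L_\alpha=d^{-1/2}D^L_\alpha w,\qquad s^\ell_\alpha=d^{-1/2}D^\ell_\alpha W_{\ell+1}^\top s_\alpha^{\ell+1}.$$
With $\odot$ denoting the entrywise product, the two kernels are
$$K^{\rm CK}=K_L,\qquad K^{\rm NTK}=K_L+\sum_{\ell=1}^L(S_\ell^\top S_\ell)\odot K_{\ell-1}.\tag{1}$$

For $\xi\sim\mathcal N(0,1)$, put
$$b_\sigma=\mathbb E\sigma'(\xi),\qquad a_\sigma=\mathbb E\sigma'(\xi)^2,\qquad \chi_\sigma=\mathbb E[\xi\sigma(\xi)\sigma'(\xi)].$$
For fixed $L$ and $n/d\to\gamma$, Theorem 3.4 of [1] gives the limit spectrum of $K_\ell$ by the Marcenko–Pastur recursion $\mu_\ell=\rho_\gamma^{\rm MP}\boxtimes(1-b_\sigma^2+b_\sigma^2\mu_{\ell-1})$. The analysis of the NTK in [1, Lemma 3.5] rests on the approximation
$$n^{-1}\|K^{\rm NTK}-K^{\rm lin}\|_F^2\to0,\qquad K^{\rm lin}=r_+\mathrm{Id}+\sum_{\ell=0}^Lb_\sigma^{2(L-\ell)}K_\ell,\tag{2}$$
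where $r_+=\sum_{j=1}^L(a_\sigma^j-b_\sigma^{2j})$.

### 2.2 Total variation and the chain of Gram matrices

Write $\mathrm{TV}_L(X,\tilde X)$ for the total variation distance between the laws of $K^{\rm CK}$ under the inputs $X$ and $\tilde X$. Suppose one of the two inputs is chosen by a fair coin, and an observer sees the kernel but not the weights. The best possible guess is then correct with probability $(1+\mathrm{TV}_L)/2$.

Given the earlier layers, the rows of $W_{\ell+1}X_\ell$ are independent $\mathcal N(0,K_\ell)$. Hence $(K_\ell)$ is a Markov chain, and $\mathrm{TV}_L$ is nonincreasing in $L$. An upper bound on $\mathrm{TV}_L$ also applies to the outputs and to all activations of any later layers.

## 3 Main results

### 3.1 Assumptions

**Definition 3.1** ([1]). The matrix $X$ is *$(\varepsilon,B)$-orthonormal* if every entry of $X^\top X-\mathrm{Id}$ is at most $\varepsilon$ in absolute value, $\|X\|\le B$, and $\sum_\alpha(\|x_\alpha\|^2-1)^2\le B^2$.

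**Assumption 3.2.**

(a) The activation $\sigma$ is $C^2$ and not affine, with $|\sigma'|,|\sigma''|\le\lambda_\sigma$, $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$.

(b) $|\chi_\sigma|<b_\sigma^2$.

(c) The inputs are deterministic and $(n^{-1/4},B)$-orthonormal, for a constant $B\ge1$.

By the Hermite expansion, part (a) implies $b_\sigma^2<1<a_\sigma$. Part (c) covers all data allowed in [1], including singular Gram matrices.

Part (b) says that norms relax faster than inner products. It holds whenever $\sigma$ is also odd, increasing, and concave on $[0,\infty)$. In that case $\xi\sigma(\xi)$ increases with $|\xi|$ while $\sigma'(\xi)$ decreases, so Chebyshev's association inequality gives
$$0\le\chi_\sigma<\mathbb E[\xi\sigma(\xi)]\,\mathbb E\sigma'(\xi)=b_\sigma^2.$$
This covers the normalized arctangent and sigmoid used in the experiments of [1].

### 3.2 Information in the Conjugate Kernel

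**Theorem 3.3.** *Suppose Assumption 3.2 holds for $\sigma$, $X$ and $\tilde X$. There are $\gamma_*,c,C,n_0>0$, depending only on $\sigma$ and $B$, with the following property. Let $n\ge n_0$, $n/d\le\gamma_*$ and $2\le L\le n^{1/8}$, and set*
$$\delta=\sqrt d\;b_\sigma^{2L}\,\|X^\top X-\tilde X^\top\tilde X\|_F .$$

*(a) We have $\mathrm{TV}_L(X,\tilde X)\le C\delta+e^{-c\sqrt d}$.*

*(b) If $\|x_\alpha\|=\|\tilde x_\alpha\|$ for all $\alpha$, then*
$$\mathrm{TV}_L(X,\tilde X)\ge c\min(\delta,1)-e^{-c\sqrt d},\qquad \mathrm{TV}_L(X,\tilde X)\ge1-C\delta^{-1}-Cn^{-1/8}.$$

The theorem is informative at fixed depth, which is the regime of [1]; see Section 4.1. At growing depth, it locates the loss of the data to within a bounded number of layers.

**Corollary 3.4.** *Under Assumption 3.2, let $n/d\to\gamma\in(0,\gamma_*)$ and $L\ge2$. Suppose $X$ and $\tilde X$ have unit columns, and their Gram matrices have different limit spectra. Put $L_*=\log n/\log b_\sigma^{-2}$. Then $\mathrm{TV}_L\to1$ if $L-L_*\to-\infty$, and $\mathrm{TV}_L\to0$ if $L-L_*\to+\infty$.*

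Linear width is the exact order at which Theorem 3.3 becomes true.

**Proposition 3.5.** *Suppose $\sigma$ is $C^1$ with $\sigma'>0$. If $\operatorname{rank}\tilde X=n$ and $\operatorname{rank}X+Ld\le n$, then $\mathrm{TV}_L(X,\tilde X)=1$.*

For example, let $X$ have independent uniform unit columns in dimension $\lfloor n/2\rfloor$, and let $\tilde X^\top\tilde X=(1-t)X^\top X+t\,\mathrm{Id}$. With high probability, both satisfy Assumption 3.2(c) with $B=3$. Letting $t\downarrow0$ shows that the bound of Theorem 3.3(a) fails whenever $d\le n/(2L)$.

### 3.3 Information in the Neural Tangent Kernel

In $K^{\rm lin}$, the early layers have exponentially small weight. This suggests that the NTK also loses the data at logarithmic depth, but it does not. Define
$$\Theta_{\alpha\beta}=K^{\rm NTK}_{\alpha\beta}\big/\sqrt{K^{\rm NTK}_{\alpha\alpha}K^{\rm NTK}_{\beta\beta}},$$
with $0/0=0$. Write $M^\circ$ for the off-diagonal part of a matrix $M$.

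**Theorem 3.6.** *Suppose Assumption 3.2 holds, $X$ has unit columns, $X^\top X$ has limit spectrum $\mu_0$, and $n/d\to\gamma\in(0,\infty)$. Let the depth satisfy $a_\sigma^L/\sqrt n\to\infty$ and $L\le\exp(n^{1/100})$. Then, in probability,*
$$\sum_{\alpha\ne\beta}\Theta_{\alpha\beta}^2\to\gamma\,c_\sigma\Big(\operatorname{Var}(\mu_0)+\frac{\gamma}{a_\sigma^2-1}\Big),\qquad c_\sigma=\Big(1-\frac1{a_\sigma}\Big)^2\frac{1+b_\sigma^4/a_\sigma^2}{(1-b_\sigma^4/a_\sigma^2)^3}.$$
*Furthermore, $n^{-1}\|(K^{\rm NTK}-K^{\rm lin})^\circ\|_F^2\to\infty$ in probability.*

Here $\gamma$ is unrestricted. The last statement shows that (2) cannot be extended past depth $\log n/(2\log a_\sigma)+O(1)$, even after an arbitrary correction of the diagonal.

### 3.4 Extension to normalized layers

Suppose each column of $X_{\ell-1}$ is rescaled to unit length before it is multiplied by $W_\ell$. The condition on $\chi_\sigma$ is then unnecessary.

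**Theorem 3.7.** *For this network, Theorem 3.3 holds with Assumption 3.2(b) replaced by $b_\sigma\ne0$.*

This includes the centered and scaled softplus and GELU activations.

## 4 Examples

In both examples, the samples are independent and uniform on the unit sphere of $\mathbb R^{d_0}$, with $n/d_0\to\gamma_0\in(0,\infty)$. Assumption 3.2(c) then holds with probability tending to one, for $B=2+\sqrt{\gamma_0}$. We take $n/d\to\gamma\in(0,\gamma_*)$.

### 4.1 Learning a single neuron

Let $y_\alpha=\operatorname{sign}(v^\top x_\alpha)$ for a unit vector $v$, and fix $L\ge2$. A learner sees $K^{\rm CK}$ and $y_1,\dots,y_{n-1}$, and must predict $y_n$.

Suppose we also reveal $v$, the samples $x_1,\dots,x_{n-1}$, and the unordered pair $\{x_n,\ x_n-2(v^\top x_n)v\}$. Two equally likely data sets remain, with opposite values of $y_n$. For these,
$$\delta=\sqrt{8d}\;b_\sigma^{2L}\,|v^\top x_n|\Big(\sum_{\alpha<n}(v^\top x_\alpha)^2\Big)^{1/2},$$
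which converges in law to $\sqrt{8/\gamma}\,\gamma_0b_\sigma^{2L}|\xi|$. By Theorem 3.3(a), every learner has accuracy at most
$$\tfrac12+C\,b_\sigma^{2L}/\sqrt\gamma+o(1),\qquad C=C(\sigma,\gamma_0).$$
This places no restriction on the algorithm or its running time. By part (b), the optimal advantage over guessing, given the side information, is of order exactly $\min(1,b_\sigma^{2L}/\sqrt\gamma)$.

### 4.2 Estimating the input dimension

Here $\mu_0$ is a Marcenko–Pastur law with variance $\gamma_0$. Take $\log n\ll L\le\exp(n^{1/100})$. By Corollary 3.4, no test based on the CK distinguishes $d_0=n$ from $d_0=2n$ asymptotically better than a coin. By Theorem 3.6, the NTK of the same network gives a consistent estimate of $n/d_0$.

## 5 Conclusion

The gain $b_\sigma^{2L}$ in the recursion of [1] describes, up to constants, how well two data sets can be distinguished through the CK. The corresponding description of the NTK omits a term that eventually dominates and that retains information about the data.

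Our constant $\gamma_*$ is small and not explicit, and the largest aspect ratio for which Theorem 3.3 holds remains open. We also do not treat $b_\sigma=0$, where the limit spectrum loses the data after a single layer.

## A Overview of proofs and preliminary facts

For $K\succeq0$, let $W\in\mathbb R^{d\times n}$ be standard Gaussian, and set
$$Z=WK^{1/2},\quad Y=d^{-1/2}\sigma(Z),\quad \check K=Y^\top Y,\quad \Phi(K)=\mathbb E\check K,\quad PF(K)=\mathbb EF(\check K).$$
Thus $P$ is the transition operator of the chain $(K_\ell)$.

Theorem 3.3(a) amounts to a bound of order $\sqrt d\,b_\sigma^{2L}$ on the gradient of $P^LF$, for bounded $F$. A direct coupling gives only the rate $b_\sigma^2+O(\sqrt{n/d})$ per layer, which loses a factor exponential in $L$. We show that the excess is controlled by the Hilbert–Schmidt norm of the Hessian, and that this norm contracts strictly faster than $b_\sigma^2$. The excess is therefore summable over the layers.

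Appendix B finds a set that the chain does not leave. Appendix C proves the derivative bounds, and Appendix D deduces the results for the CK. Appendix E treats the NTK, and Appendix F treats normalized layers.

**Notation.** We drop the subscript $\sigma$ from $a,b,\chi,\lambda$, and put $\varepsilon=n^{-1/4}$. We write $\sigma_{i\alpha}=\sigma(Z_{i\alpha})$, and likewise $\sigma'_{i\alpha}$ and $\sigma''_{i\alpha}$. The vectors of these entries for a fixed row $i$ are $\sigma_i,\sigma_i'\in\mathbb R^n$.

In Appendices B–D, $\gamma=n/d\le\gamma_*\le1$, and constants depend only on $\sigma$ and $B$. We choose $\gamma_*$ after these constants, and $n_0$ last. The symbol $\eta$ denotes any quantity bounded by $e^{-c\sqrt d}$, so it absorbs powers of $d$.

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices. We split $\Delta=\Delta^\circ+\Delta^\bullet$ into its off-diagonal and diagonal parts. A second derivative is viewed as a linear map on $\mathbb S\otimes\mathbb S$, whose Euclidean norm we write as $\|T\|_F$. For linear maps, $\|\cdot\|$ is the operator norm between Euclidean norms. For a scalar function $G$, $\|D^2G\|$ is thus the Hilbert–Schmidt norm of the Hessian, up to a factor $\sqrt2$ if $G$ is complex. By Cauchy–Schwarz, the multiplication map $\mathsf m(E\otimes E')=EE'$ satisfies
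$$\|\mathsf m(T)\|_F\le\sqrt n\,\|T\|_F.\tag{3}$$

**Standard facts.** We use Bernstein's inequality, Gaussian concentration, and the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [24, 25]. We also use the bound $\|q\|_{L^4}\le3\|q\|_{L^2}$ for Gaussian polynomials of degree at most two. Finally, if $f$ is $C^2$ with bounded derivatives, then along any segment of positive semidefinite matrices with direction $\Delta$, Gaussian interpolation [25, Section 7.2] gives
$$D_K\,\mathbb Ef(Z)[\Delta]=\frac12\sum_{i,\alpha,\beta}\Delta_{\alpha\beta}\,\mathbb E\,\partial_{i\alpha}\partial_{i\beta}f(Z).\tag{4}$$
At singular $K$, we take (4) as the definition of the derivative.

## B Propagation of orthogonality to unbounded depth

Let $\phi(u,\rho,v)=\mathbb E\sigma(z_1)\sigma(z_2)$, for centered Gaussians with variances $u,v$ and covariance $\rho$. Differentiating the Gaussian density shows that $\phi$ is smooth near $(1,0,1)$. Likewise $u\mapsto\mathbb E\sigma(\sqrt u\,\xi)^2$ is smooth near $1$, with value $1$ and derivative $\chi$ there.

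Put $\nu_\alpha=K_{\alpha\alpha}-1$, $m_\alpha=\mathbb E\sigma(\sqrt{K_{\alpha\alpha}}\,\xi)$ and $b_\alpha=\mathbb E\sigma'(\sqrt{K_{\alpha\alpha}}\,\xi)$. When $K-\mathrm{Id}$ is entrywise small, Taylor expansion gives, for $\alpha\neq\beta$,
$$\begin{gathered}\Phi_{\alpha\beta}=m_\alpha m_\beta+b_\alpha b_\beta K_{\alpha\beta}+O(K_{\alpha\beta}^2),\qquad \Phi_{\alpha\alpha}=1+\chi\nu_\alpha+O(\nu_\alpha^2),\\ m_\alpha=O(|\nu_\alpha|),\qquad b_\alpha=b+O(|\nu_\alpha|).\end{gathered}\tag{5}$$

Let $R=B^2$. For $R'\ge B^2$, let $\mathcal O$ be the convex set of $K\succeq0$ satisfying
$$\max_{\alpha,\beta}|(K-\mathrm{Id})_{\alpha\beta}|\le\varepsilon,\qquad\|\nu\|\le R,\qquad\max_\alpha\|K^\circ e_\alpha\|\le R,\qquad\|K\|\le R'.\tag{6}$$
It contains every Gram matrix allowed by Assumption 3.2(c). Let $\mathcal G=\{K\in\mathcal O:K\succeq c_*\mathrm{Id}\}$.

**Lemma B.1.** *For suitable constants $R',c_*>0$, there is a smooth $\psi:\mathbb S\to[0,1]$ supported in the interior of $\mathcal G$, with $\|D\psi\|,\|D^2\psi\|\le n^C$, such that the following holds for every $K\in\mathcal O$. With probability $1-\eta$, $\psi=1$ in a neighborhood of $\check K$. Moreover, each moment of $\|Y\|$ is bounded by a constant.*

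*Proof.* **The mean.** By (5) and $|\chi|<b^2$, the matrix $\Phi$ satisfies the first three bounds of (6) with their right sides multiplied by $b^2+C\varepsilon$. For the fourth, write
$$\Phi=mm^\top+\operatorname{diag}(b_\alpha)K\operatorname{diag}(b_\alpha)+E.$$
The diagonal of $E$ is bounded, and its absolute off-diagonal row sums are $O(R^2)$. So $\|\Phi\|\le(b^2+C\varepsilon)R'+C_1(1+R^2)$, with $C_1$ independent of $R'$. We fix $R'$ large enough that $\Phi$ satisfies all of (6) with the right sides multiplied by $(1+b^2)/2$.

Let $\hat\sigma_k(u)$ be the $k$th normalized Hermite coefficient of $\sigma(\sqrt u\,\cdot)$, and let $\bar K$ be the correlation matrix of $K$. Then
$$\Phi=\sum_{k\geq 0}\operatorname{diag}(\hat\sigma_k(K_{\alpha\alpha}))\,\bar K^{\odot k}\operatorname{diag}(\hat\sigma_k(K_{\alpha\alpha})),$$
and each term is positive semidefinite. A non-affine Lipschitz function is not a polynomial, so $\hat\sigma_k(1)\ne0$ for some $k\ge3$. The absolute off-diagonal row sums of $\bar K^{\odot k}$ are at most $C\varepsilon R^2$. Hence $\Phi\succeq2c_*\mathrm{Id}$ with $c_*=\hat\sigma_k(1)^2/4$.

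**The fluctuation.** Fix a small constant $t>0$. If $\gamma_*$ is small, each of the following bounds holds with probability $1-\eta$.

First, every entry of $\check K-\Phi$ is at most $t\varepsilon$ in absolute value. This follows from Bernstein's inequality, since $d\varepsilon^2\ge\sqrt d$.

Second, $\|\check K-\Phi\|\le t$. For a unit vector $v$, the variable $v^\top\sigma_i$ is $\lambda\sqrt{R'}$-Lipschitz in $W$, and its mean is at most $\|m\|\le C$ in absolute value. Bernstein's inequality and a $1/4$-net give
$$\mathbb P[\|\check K-\Phi\|>u]\le2\cdot9^ne^{-cd\min(u,u^2)}\quad\text{for all }u>0.$$
This also bounds the moments of $\|Y\|$.

Third, $\|(\check K-\Phi)^\bullet\|_F\le t$. The vector $(\check K_{\alpha\alpha}^{1/2}-\Phi_{\alpha\alpha}^{1/2})_\alpha$ is $C/\sqrt d$-Lipschitz in $W$. Its mean squared norm is at most $\sum_\alpha\operatorname{Var}(\check K_{\alpha\alpha})/\Phi_{\alpha\alpha}\le C\gamma$. By Gaussian concentration, its norm is at most $t/3$ with probability $1-\eta$. By the first bound, $\check K_{\alpha\alpha}^{1/2}+\Phi_{\alpha\alpha}^{1/2}\le3$, and the claim follows.

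**The cutoff function.** For small $t$, these bounds imply that the Frobenius ball of radius $t\varepsilon$ about $\check K$ lies in $\mathcal G$. Take the indicator of the set of matrices whose ball of radius $t\varepsilon/2$ lies in $\mathcal G$. Convolve it, in each orthonormal coordinate of $\mathbb S$, with a smooth bump of radius $t\varepsilon/(4n)$. The result is the required $\psi$. ∎

For a constant $M\ge1$, define two norms equivalent to the Frobenius norm:
$$|\Delta|_1=\|\Delta^\circ\|_F+M\|\Delta^\bullet\|_F,\qquad|\Delta|_2^2=\|\Delta^\circ\|_F^2+M^2\|\Delta^\bullet\|_F^2 .$$
The second is a Hilbert norm, and we use the same symbol for the induced Hilbert norm on $\mathbb S\otimes\mathbb S$.

**Lemma B.2.** *There are constants $M$ and $\theta_0<|b|^3$ such that, on $\mathcal O$,*
$$|D\Phi[\Delta]|_1\le(b^2+C\varepsilon)|\Delta|_1,\qquad|D\Phi[\Delta]|_2^2\le\theta_0|\Delta|_2^2,\qquad\|D^2\Phi\|\le C.$$
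*If $\Delta^\bullet=0$, then $\|D\Phi[\Delta]-b^2\Delta\|_F\le C\varepsilon\|\Delta\|_F$.*

*Proof.* Since $\mathbb E\sigma(\xi)=0$, we have $\phi(u,0,1)=0$ for all $u$. So, for $j=1,2$,
$$\sum_{\beta:\beta\ne\alpha}|\partial_u^j\phi(K_{\alpha\alpha},K_{\alpha\beta},K_{\beta\beta})|^2\le C\sum_{\beta:\beta\ne\alpha}(K_{\alpha\beta}^2+\nu_\beta^2)\le C.\tag{7}$$
An off-diagonal entry of $D\Phi[\Delta]$ equals $\partial_\rho\phi\,\Delta_{\alpha\beta}+\partial_u\phi\,\Delta_{\alpha\alpha}+\partial_v\phi\,\Delta_{\beta\beta}$, and $\partial_\rho\phi=b^2+O(\varepsilon)$. Up to an error of Frobenius norm $C\varepsilon\|\Delta\|_F$, we therefore have
$$D\Phi[\Delta]=b^2\Delta^\circ+\chi\Delta^\bullet+\mathcal A[\Delta^\bullet].$$
Here $\mathcal A$ maps diagonal matrices to off-diagonal ones, and $\|\mathcal A\|\le C_2$ by (7). Choose $M$ with $C_2/M\le b^2-|\chi|$ and $(b^2+C_2/M)^2<|b|^3$. All claims about $D\Phi$ follow.

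An off-diagonal entry of $D^2\Phi[T]$ is a sum of nine terms $\partial_i\partial_j\phi\cdot T_{i,j}$, with $i,j\in\{\alpha\alpha,\alpha\beta,\beta\beta\}$. The coefficients are bounded. Each entry of $T$ occurs in boundedly many entries of $D^2\Phi[T]$, except for $T_{\alpha\alpha,\alpha\alpha}$, whose coefficients are controlled by (7). The diagonal entries of $D^2\Phi[T]$ are $O(|T_{\alpha\alpha,\alpha\alpha}|)$. Hence $\|D^2\Phi\|\le C$. ∎

## C Derivative analysis for a single layer

Let $G$ be a complex $C^2$ function supported in the interior of $\mathcal G$, with $|G|\le1$. Write $|\cdot|_1^*$ and $|\cdot|_2^*$ for the dual norms, and define
$$g(G)=\sup_{K\in\mathcal O}\big\||DG(\check K)|_1^*\big\|_{L^2},\qquad h(G)=\frac1{\sqrt d}\sup_{K\in\mathcal O}\big\||D^2G(\check K)|_2^*\big\|_{L^2}.$$
When $K\in\mathcal O$ and $\check K\in\mathcal G$, the derivative of $W\mapsto\check K$ has norm at most $2\lambda R'/\sqrt d$. We apply the Poincaré inequality to $G(\check K)$ and to each coordinate of $DG(\check K)$, and obtain
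$$\operatorname{Var}G(\check K)\le Cg(G)^2/d,\qquad\mathbb E\|DG(\check K)-\mathbb EDG(\check K)\|^2\le Ch(G)^2.\tag{8}$$

### C.1 First and second derivatives

**Lemma C.1.** *For $K\in\mathcal O$ and $\Delta\in\mathbb S$,*
$$\big|D(PG)(K)[\Delta]-\mathbb E\,DG(\check K)\big[D\Phi(K)[\Delta]\big]\big|\le C\sqrt\gamma\,h(G)\|\Delta\|_F.$$

*Proof.* Apply (4) to $f(Z)=G(\check K)$, using $\partial_{i\alpha}\check K=d^{-1}\sigma'_{i\alpha}(e_\alpha\sigma_i^\top+\sigma_ie_\alpha^\top)$. The chain rule gives
$$D(PG)[\Delta]=\mathbb E\,DG(\check K)[\Xi]+\mathbb E\,D^2G(\check K)[T],$$
with $\Xi$ and $T$ as follows.

Set $t_i=(\Delta_{\alpha\alpha}\sigma''_{i\alpha})_\alpha$. Then
$$\Xi=\frac1d\sum_i\Big(\Delta\odot\sigma_i'\sigma_i'^\top+\tfrac12(t_i\sigma_i^\top+\sigma_it_i^\top)\Big).$$
The summands are i.i.d., with mean $D\Phi[\Delta]$ and mean squared norm at most $Cn\|\Delta\|_F^2$. So $\mathbb E\|\Xi-\mathbb E\Xi\|_F^2\le C\gamma\|\Delta\|_F^2$. By (8) and Cauchy–Schwarz, replacing $\Xi$ by its mean costs at most $C\sqrt\gamma\,h(G)\|\Delta\|_F$.

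The tensor $T$ is the orthogonal projection onto $\mathbb S\otimes\mathbb S$ of the tensor with $(\alpha\alpha',\beta\beta')$ entry
$$\frac2d\,\Delta_{\alpha\beta}\big(Y^\top\operatorname{diag}_i(\sigma'_{i\alpha}\sigma'_{i\beta})\,Y\big)_{\alpha'\beta'}.$$
When $\check K\in\mathcal G$, the matrix in parentheses has Frobenius norm at most $\lambda^2R'\sqrt n$. Then $\|T\|_F\le C\sqrt n\,\|\Delta\|_F/d$, so the second term is also at most $C\sqrt\gamma\,h(G)\|\Delta\|_F$. ∎

**Lemma C.2.** *For $K\in\mathcal G$,*
$$d^{-1/2}|D^2(PG)(K)|_2^*\le|b|^3h(G)+Cd^{-1/2}g(G).$$

*Proof.* We now hold $W$ fixed and differentiate through $A=K^{1/2}$. Let $J$ and $H$ be the first and second derivatives of $K\mapsto\check K$. Then $\mathbb EJ=D\Phi$, $\mathbb EH=D^2\Phi$, and
$$D^2(PG)[T]=\mathbb E\,D^2G(\check K)[(J\otimes J)T]+\mathbb E\,DG(\check K)[H[T]].\tag{9}$$
Take $|T|_2=1$.

The map $\mathcal L(E)=AE+EA$ satisfies $\|\mathcal L^{-1}\|\le(4c_*)^{-1/2}$. Differentiating $A^2=K$ gives $DA=\mathcal L^{-1}$ and
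$$D^2A[\Delta\otimes\Delta']=-\mathcal L^{-1}(EE'+E'E),\qquad E=DA[\Delta],\quad E'=DA[\Delta'].$$
By (3),
$$\|DA\|\le C,\qquad\|D^2A\|\le C\sqrt n.\tag{10}$$
Also $\|D_A\check K\|\le2\lambda\|Y\|\|W\|/\sqrt d$. So $\|D_A\check K\|$ and $\|J\|$ have bounded moments.

**First term of (9).** The matrix $J[\Delta]$ is an average of $d$ i.i.d. matrices. The $i$th has Frobenius norm at most $2\lambda\|\sigma_i\|\|Ew_i\|$, where $w_i$ is row $i$ of $W$. So $\tilde J=J-D\Phi$ satisfies $\mathbb E\|\tilde J[\Delta]\|_F^2\le C\gamma\|\Delta\|_F^2$. Expanding the other tensor factor in an orthonormal basis shows that $(\tilde J\otimes\mathrm{Id})T$ and $(\mathrm{Id}\otimes\tilde J)T$ have mean squared norm at most $C\gamma$. Consequently
$$\mathbb E\|(J\otimes\tilde J)T\|_F^2\le\mathbb E\big[\|J\|^2\,\|\tilde J\|\,\|(\mathrm{Id}\otimes\tilde J)T\|_F\big]\le C\sqrt\gamma.$$
Now write $J\otimes J=D\Phi\otimes D\Phi+\tilde J\otimes D\Phi+J\otimes\tilde J$. By Lemma B.2, the $L^2$ norm of $|(J\otimes J)T|_2$ is at most $\theta_0+C\gamma^{1/4}$. The first term of (9) is thus at most $(\theta_0+C\gamma^{1/4})\sqrt d\,h(G)$.

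**Second term of (9).** Put $T'=(DA\otimes DA)T$, and define
$$q_{i\alpha\beta}=\sum_{j,k}W_{ij}W_{ik}T'_{j\alpha,k\beta},\qquad V_{i\alpha}=d^{-1/2}\sigma''_{i\alpha}q_{i\alpha\alpha}.$$
The chain rule gives
$$H[T]=\Big(\frac1d\sum_i\sigma'_{i\alpha}\sigma'_{i\beta}(q_{i\alpha\beta}+q_{i\beta\alpha})\Big)_{\alpha,\beta}+V^\top Y+Y^\top V+D_A\check K\big[D^2A[T]\big].$$
For any $n\times n$ matrix $Q$, we have $\mathbb E(w_i^\top Qw_i)^2\le(n+2)\|Q\|_F^2$. Hence $\sum_{\alpha,\beta}\|q_{i\alpha\beta}\|_{L^4}^2\le Cn$. By Minkowski's inequality, the Frobenius norms of the first matrix and of $V$ are at most $C\sqrt n$ in $L^4$. Together with (10) and the moment bounds, this gives $\mathbb E\|H[T]\|_F^2\le Cn$.

Split $DG(\check K)$ into its mean and its fluctuation. By Lemma B.2 and (8), the second term of (9) is at most $Cg(G)+C\sqrt n\,h(G)$. Dividing by $\sqrt d$ and taking $\gamma_*$ small proves the lemma. ∎

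### C.2 Iteration and smoothing

Set $\theta=|b|^{5/2}$, so that $|b|^3<\theta<b^2$.

**Corollary C.3.** *Let $G_0=G$ and $G_{t+1}=\psi\cdot PG_t$. Write $g_t=g(G_t)$ and $h_t=h(G_t)$. For $t\le n^{1/8}$,*
$$g_t+h_t\le Cb^{2t}(g_0+h_0)+\eta,\qquad h_t\le\theta^th_0+C\varepsilon b^{2t}(g_0+h_0)+\eta.$$

*Proof.* By Lemma B.1, the derivatives of $\psi$ at $\check K$ have $L^2$ norm at most $\eta$. Lemmas B.2, C.1 and C.2, the product rule, and $d^{-1/2}\le\varepsilon$ give
$$g_{t+1}\le(b^2+C\varepsilon)g_t+C_3h_t+\eta,\qquad h_{t+1}\le\theta h_t+C\varepsilon g_t+\eta.$$
Let $u_t=g_t+C_3h_t/(b^2-\theta)$. Then $u_{t+1}\le(b^2+C\varepsilon)u_t+\eta$. Since $t\varepsilon\le1$, this yields the first bound. Substituting it into the recursion for $h_t$ yields the second. ∎

**Lemma C.4.** *If $F$ is measurable and $|F|\le1$, then on $\mathcal G$ we have $\|D(PF)\|\le C\sqrt d$ and $\|D^2(PF)\|\le Cd$.*

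*Proof.* Let $p_K$ be the density of $Z$. It suffices to bound $Dp_K[\Delta]/p_K$ and $D^2p_K[T]/p_K$ in $L^2$, for unit $\Delta$ and unit symmetric $T$. The substitution $\Delta\mapsto K^{-1/2}\Delta K^{-1/2}$ has bounded norm, and reduces this to $K=\mathrm{Id}$.

Put $S=(W^\top W-d\,\mathrm{Id})/2$, and view $T$ as an operator on $\mathbb S$. Direct differentiation gives
$$\frac{Dp[\Delta]}p=\langle S,\Delta\rangle,\qquad\frac{D^2p[T]}p=\langle S,TS\rangle-\mathbb E\langle S,TS\rangle-2\langle S,\mathsf m(T)\rangle.$$
We have $\mathbb E\langle S,\Delta\rangle^2=d/2$, which proves the first bound. By (3), the last term has $L^2$ norm at most $C\sqrt{nd}\le Cd$.

The gradient of $\langle S,TS\rangle$ in $W$ is $2W\cdot(TS)$. Applying the $L^4$ bound to each coordinate of $TS$ gives $\mathbb E\|TS\|_F^4\le Cd^2$. The Poincaré inequality then gives
$$\operatorname{Var}\langle S,TS\rangle\le4\,\mathbb E\big[\|W\|^2\|TS\|_F^2\big]\le Cd^2.\qquad∎$$

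## D Analysis for the Conjugate Kernel

Write $K=X^\top X$ and $\Delta=\tilde X^\top\tilde X-K$. The segment from $K$ to $K+\Delta$ lies in $\mathcal O$, and $\|\Delta\|_F\le C\sqrt n$.

**Proof of Theorem 3.3(a).** Let $F$ be an indicator function, and put $G_0=\psi\cdot PF$. By Lemma C.4, $g_0+h_0\le C\sqrt d$. For the chain started at any $K_0\in\mathcal O$,
$$PG_{L-2}(K_0)=\mathbb E\Big[F(K_L)\prod_{\ell=1}^{L-1}\psi(K_\ell)\Big].$$
By Lemma B.1, this is within $\eta$ of $P^LF(K_0)$. Lemma C.1 and Corollary C.3 give $\|D(PG_{L-2})\|\le C\sqrt d\,b^{2L}+\eta$ on $\mathcal O$. Integrating along the segment, and taking the supremum over $F$, proves the claim. ∎

**Proof of Theorem 3.3(b).** Assume $\Delta\neq0$. Let $U=\Delta/\|\Delta\|_F$, which has zero diagonal. For $s\in(0,1]$, define
$$F_0(\cdot)=\exp\big(is\sqrt d\,\langle U,\cdot\rangle\big),\qquad G_t=\psi F_t,\qquad F_{t+1}=PG_t .$$
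Then $g_0\le Cs\sqrt d+\eta$ and $h_0\le Cs^2\sqrt d+\eta$. Also $|F_L-P^LF_0|\le\eta$ on $\mathcal O$.

**The phase of $F_L$.** Let
$$e_t=\sup_{\mathcal O}\big|DF_t[U]-is\sqrt d\,b^{2t}F_t\big|,$$
so that $e_0=0$. By Lemmas C.1 and B.2,
$$DF_{t+1}[U]=b^2\,\mathbb E\big[\psi(\check K)\,DF_t(\check K)[U]\big]+O(\varepsilon g_t+h_t+\eta).$$
Thus $e_{t+1}\le b^2e_t+C(\varepsilon g_t+h_t)+\eta$. Summing, with Corollary C.3 and $\theta<b^2$, gives
$$e_L\le Cs\sqrt d\,b^{2L}(s+L\varepsilon)+\eta.$$
The function $\varphi(u)=F_L(K+u\Delta)$ therefore satisfies $|\varphi'-is\delta\varphi|\le Cs\delta(s+L\varepsilon)+\eta$. Integrating the derivative of $e^{-is\delta u}\varphi(u)$ gives the same bound for $|\varphi(1)-e^{is\delta}\varphi(0)|$.

**The modulus of $F_L$.** By (8), on $\mathcal O$,
$$|F_{t+1}|^2=\mathbb E|G_t(\check K)|^2-\operatorname{Var}G_t(\check K)\ge\inf_{\mathcal O}|F_t|^2-Cg_t^2/d-\eta.$$
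Summing over $t$ gives $|\varphi(0)|\ge1-Cs^2-\eta$.

Since $|F_0|=1$, these two estimates yield
$$2\,\mathrm{TV}_L\ge|\varphi(1)-\varphi(0)|-\eta\ge|e^{is\delta}-1|(1-Cs^2)-Cs\delta(s+n^{-1/8})-\eta.$$
For the first bound in (b), take $s=s_0/\max(1,\delta)$ with a small constant $s_0$. For the second, we may assume $\delta\ge\pi$, and take $s=\pi/\delta$. ∎

**Proof of Corollary 3.4.** The Hoffman–Wielandt inequality gives $\|\Delta\|_F\ge c\sqrt n$. So $\delta$ is of order $nb^{2L}=b^{2(L-L_*)}$. Apply Theorem 3.3, together with the monotonicity of $\mathrm{TV}_L$ when $L>n^{1/8}$. ∎

**Proof of Proposition 3.5.** Let $r=\operatorname{rank}X$. Under $X$, the matrix $X_L$ is a $C^1$ function of $rd+(L-1)d^2$ real parameters. Let $\mathcal M$ be the set of all matrices $OX_L$, as these parameters vary and $O$ ranges over the orthogonal group. Since
$$rd+(L-1)d^2+d(d-1)/2<nd,$$
$\mathcal M$ is a countable union of compact null sets in $\mathbb R^{d\times n}$. Membership in $\mathcal M$ depends only on the Gram matrix, and it holds surely under $X$.

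Under $\tilde X$, the matrix $W_1\tilde X$ has a density. Applying $\sigma$ entrywise preserves this property, because $\sigma'>0$. So does left multiplication by the independent, almost surely invertible matrix $W_\ell$, for $\ell\ge2$. Hence the last layer lies in $\mathcal M$ with probability zero. ∎

## E Analysis for the Neural Tangent Kernel

Fix four distinct samples, and restrict $X_\ell$, $K_\ell$ and $Z_\ell=W_\ell X_{\ell-1}$ to them. All estimates are uniform in this choice, and constants may now depend on $\gamma$. Put
$$\rho_{\alpha\beta}=x_\alpha^\top x_\beta,\qquad r_{\alpha\beta}=|\rho_{\alpha\beta}|+d^{-1/2},\qquad\tau=n^{1/100},\qquad\kappa=\tau/\sqrt d.$$

We reveal the forward pass for $\ell=1,\dots,L$, and then the backward pass for $\ell=L,\dots,1$. At each step we impose finitely many bounds. If the earlier bounds hold, each fails with conditional probability at most $Ce^{-c\tau^2}$, by Bernstein's inequality or a Gaussian tail bound. Since $L\le e^\tau$, the event $\mathcal E$ that all of them hold has probability at least $1-e^{-c'\tau^2}$. The variables $U^\ell,V^\ell$ below are set to zero at all steps after a failure.

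### E.1 Forward pass

Let $U^0=K_0$ and $U^\ell=K_\ell-\Phi(K_{\ell-1})$. For $\ell\ge1$, we impose $|U^\ell_{\alpha\beta}|\le\kappa$. We also require that the averages, over the rows $z$ of $Z_\ell$, of
$$z_\alpha^2,\qquad\sigma'(z_\alpha)\sigma'(z_\beta),\qquad\sigma'(z_\alpha)^2\sigma'(z_\beta)^2,\qquad z_\beta\sigma'(z_\alpha)\sigma(z_{\beta'})\tag{11}$$
lie within $\kappa$ of their conditional means.

By (5), $|\chi|<b^2<1$ and induction, we have for $\alpha\ne\beta$
$$|(K_\ell)_{\alpha\alpha}-1|\le C\kappa,\qquad|(K_\ell)_{\alpha\beta}|\le|\rho_{\alpha\beta}|+C\kappa\le C\min(\varepsilon,\tau r_{\alpha\beta}).$$
So the averages of (11) are within $C\varepsilon$ of their expectations under $\mathcal N(0,\mathrm{Id})$. Using (5) again gives
$$(K_\ell)_{\alpha\beta}=\sum_{k=0}^\ell b^{2(\ell-k)}U^k_{\alpha\beta}+O(\varepsilon\tau r_{\alpha\beta}).\tag{12}$$
For $k\ge1$, each moment of $\sqrt d\,U^k_{\alpha\beta}$ is bounded. Hence
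$$\|(K_\ell)_{\alpha\beta}1_{\mathcal E}\|_{L^4}\le Cr_{\alpha\beta}.\tag{13}$$

### E.2 Backward pass

Let $c^\ell_{\alpha\beta}$ be the cosine of the angle between $s^\ell_\alpha$ and $s^\ell_\beta$, and let $p^\ell_\alpha=Z_\ell^\top s_\alpha^\ell/\|s^\ell_\alpha\|\in\mathbb R^4$. Conditionally on the forward pass, we may write
$$W_{\ell+1}=Z_{\ell+1}K_\ell^{-1}X_\ell^\top+W'_{\ell+1}(\mathrm{Id}-X_\ell K_\ell^{-1}X_\ell^\top),$$
with independent standard Gaussian matrices $W'_{\ell+1}$. The vectors $s_\alpha^{\ell+1}$ do not involve $W'_{\ell+1}$. Therefore
$$\frac{s_\alpha^\ell}{\|s_\alpha^{\ell+1}\|}=\frac{D^\ell_\alpha(v_\alpha+X_\ell t_\alpha)}{\sqrt d},\qquad t_\alpha=K_\ell^{-1}(p_\alpha^{\ell+1}-X_\ell^\top v_\alpha),\tag{14}$$
where the rows $(v_{i\alpha})_\alpha$ are conditionally i.i.d. $\mathcal N(0,c^{\ell+1})$. For $\ell=L$, the first identity holds with $v_\alpha=w$, $t_\alpha=0$, and the conventions $\|s_\alpha^{L+1}\|=c_{\alpha\beta}^{L+1}=1$.

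Define
$$V^\ell_{\alpha\beta}=\frac1{ad}\sum_i(D^\ell_\alpha D^\ell_\beta)_{ii}\,(v_{i\alpha}v_{i\beta}-c^{\ell+1}_{\alpha\beta}).$$
We impose $|V^\ell_{\alpha\beta}|\le\kappa$. We also require the Gaussian vectors $X_\ell^\top v_\alpha$, $X_\ell^\top D^\ell_\alpha D^\ell_\beta v_\beta$ and $d^{-1/2}Z_\ell^\top D^\ell_\alpha v_\alpha$ to have norm at most $\tau$.

Suppose inductively that $\|p_\alpha^{\ell+1}\|\le4\tau/(1-b^2)$. Then $\|t_\alpha\|\le C\tau$, and (14) gives
$$\frac{\langle s^\ell_\alpha,s_\beta^\ell\rangle}{\|s_\alpha^{\ell+1}\|\|s_\beta^{\ell+1}\|}=\frac{\operatorname{Tr}D^\ell_\alpha D^\ell_\beta}d\,c_{\alpha\beta}^{\ell+1}+aV^\ell_{\alpha\beta}+O(\kappa^2).$$
Taking first $\alpha=\beta$ and then $\alpha\ne\beta$, we obtain
$$\|s^\ell_\alpha\|^2=(a+O(\varepsilon))\|s_\alpha^{\ell+1}\|^2,\qquad c^\ell_{\alpha\beta}=\Big(\frac{b^2}a+O(\varepsilon)\Big)c_{\alpha\beta}^{\ell+1}+V^\ell_{\alpha\beta}+O(\varepsilon\kappa).\tag{15}$$

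By (11), the matrix $d^{-1/2}Z_\ell^\top D^\ell_\alpha X_\ell$ is within $C\varepsilon$ of the diagonal matrix with $\chi$ in position $\alpha$ and $b^2$ elsewhere. Multiply (14) by $Z_\ell^\top$, and use $\|s_\alpha^\ell\|\ge\|s_\alpha^{\ell+1}\|$. This gives
$$\|p_\alpha^\ell\|\le(b^2+C\varepsilon)\|p_\alpha^{\ell+1}\|+2\tau,$$
with $p_\alpha^{L+1}=0$, which closes the induction.

Iterating (15) now gives, for $\alpha\neq\beta$,
$$c^\ell_{\alpha\beta}=\sum_{j=\ell}^L(b^2/a)^{j-\ell}V^j_{\alpha\beta}+O\big(\varepsilon\kappa+(b^2/a+C\varepsilon)^{L+1-\ell}\big).\tag{16}$$

### E.3 Proof of Theorem 3.6

**Reduction to a bilinear form.** By (1),
$$\Theta_{\alpha\beta}=\sum_{\ell=1}^{L+1}\pi_\ell\,c^\ell_{\alpha\beta}\,(K_{\ell-1})_{\alpha\beta},\qquad\pi_\ell=\frac{\|s^\ell_\alpha\|\|s^\ell_\beta\|}{(K^{\rm NTK}_{\alpha\alpha}K^{\rm NTK}_{\beta\beta})^{1/2}}.$$
On $\mathcal E$, (15) and $a^{-L}\le\varepsilon$ imply
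$$\pi_\ell\le C(a^{-1}+C\varepsilon)^\ell,\qquad\sum_\ell|\pi_\ell-(1-a^{-1})a^{1-\ell}|\le C\varepsilon.$$
Replace $\pi_\ell$, $c^\ell$ and $K_{\ell-1}$ by their main terms, using (12) and (16). Summing over $\ell$ gives
$$\hat\Theta_{\alpha\beta}=(1-a^{-1})\sum_{0\le k<j\le L}(j-k)\,a^{-k}\,(b^2/a)^{j-k-1}\,V^j_{\alpha\beta}U^k_{\alpha\beta}.\tag{17}$$

By (13), the geometric error term in (16) contributes at most $Cr_{\alpha\beta}(a^{-1}+C\varepsilon)^L$ in $L^4$. This is $o(r_{\alpha\beta}/\sqrt d)$: the factor $(a^{-1}+C\varepsilon)^L$ is $O(a^{-L})$ for $L\le1/\varepsilon$, and is smaller than any power of $1/n$ otherwise. The other errors on $\mathcal E$ are $O(\varepsilon\kappa\tau r_{\alpha\beta})=o(r_{\alpha\beta}/\sqrt d)$. The complement of $\mathcal E$ is negligible, because $|\Theta_{\alpha\beta}|\le1$ and $\hat\Theta_{\alpha\beta}$ has bounded moments. Hence
$$\|\Theta_{\alpha\beta}-\hat\Theta_{\alpha\beta}\|_{L^4}=o(r_{\alpha\beta}/\sqrt d).$$

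**Moments.** Label the four samples $1,\dots,4$, and fix $k,j\ge1$. Consider the pairs $\sqrt d\,(U^k_{12},U^k_{34})$ and $\sqrt d\,(V^j_{12},V^j_{34})$. Conditionally on the earlier steps, each is a normalized sum of $d$ independent centered vectors with bounded moments.

If no failure has occurred, the conditional covariance of each pair is $\mathrm{Id}+o(1)$. For $U^k$, this holds because $K_{k-1}\to\mathrm{Id}$. For $V^j$, it follows from (11) and from $c^{j+1}\to\mathrm{Id}$, which holds by (16) since $L\to\infty$.

Apply Lyapunov's central limit theorem successively, in the order in which the steps are revealed. Any fixed finite collection of these variables then converges to independent standard normals, and all joint moments converge. The coefficients in (17) are absolutely summable, so we may truncate the sum and pass to the limit. We use $\sum_{m\ge1}m^2x^{m-1}=(1+x)/(1-x)^3$ with $x=b^4/a^2$, and $\sum_{k\ge1}a^{-2k}=1/(a^2-1)$. Setting
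$$\omega_{\alpha\beta}=\frac{c_\sigma}d\Big(\rho_{\alpha\beta}^2+\frac1{d(a^2-1)}\Big),$$
which is of order $r_{\alpha\beta}^2/d$, we obtain
$$\mathbb E\Theta_{12}^2=(1+o(1))\omega_{12},\qquad\mathbb E[\Theta_{12}^2\Theta_{34}^2]=(1+o(1))\omega_{12}\omega_{34},\qquad\mathbb E\Theta_{12}^4\le C\omega_{12}^2.$$
The argument applies along any sequence of choices of four samples, so these estimates are uniform.

**Summation.** We return to all $n$ samples. Since $\|X\|\le B$ and the columns have unit norm,
$$n^{-1}\sum_{\alpha\ne\beta}\rho_{\alpha\beta}^2=n^{-1}\operatorname{Tr}K_0^2-1\to\operatorname{Var}(\mu_0).$$
So the mean of $\sum_{\alpha\ne\beta}\Theta_{\alpha\beta}^2$ converges to the stated limit. In its variance, disjoint pairs contribute $o(1)$. Pairs that share an index contribute at most
$$C\sum_\alpha\Big(\sum_{\beta:\beta\neq\alpha}\omega_{\alpha\beta}\Big)^2\le Cn/d^2\to0.$$
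This proves the first claim.

For the second claim, (15) and a union bound give $\min_\alpha K^{\rm NTK}_{\alpha\alpha}\ge(a-C\varepsilon)^L\gg\sqrt n$ with probability tending to one. The first claim then implies $\|(K^{\rm NTK})^\circ\|_F/\sqrt n\to\infty$ in probability. On the other hand, (13) and $\sum_{\alpha\neq\beta}r_{\alpha\beta}^2\le Cn$ show that $\|(K^{\rm lin})^\circ\|_F/\sqrt n$ is bounded in probability. ∎

## F Normalized layers

**Proof of Theorem 3.7.** The rows of $Z$ now have covariance $N(K)$, where $N(K)_{\alpha\beta}=K_{\alpha\beta}/\sqrt{K_{\alpha\alpha}K_{\beta\beta}}$. The mean map becomes $\Phi\circ N$. It has unit diagonal, and its off-diagonal entries are given by $\phi(1,\rho/\sqrt{uv},1)$.

This function vanishes at $\rho=0$. So (7) holds, and (5) holds with $m_\alpha=0$, $b_\alpha=b/\sqrt{K_{\alpha\alpha}}$, and $0$ in place of $\chi$. Also $\|N(K)\|\le2R'$ on $\mathcal O$. Lemmas B.1 and B.2 therefore hold with the same proofs.

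The argument of Lemma B.2, applied to the function $\rho/\sqrt{uv}$, also gives $\|DN\|,\|D^2N\|\le C$ on $\mathcal O$. Three changes remain:

- In Lemma C.1, apply (4) at $N(K)$ in the direction $DN[\Delta]$.
- In Lemma C.2, take $A=N(K)^{1/2}$. Since $N(K)\succeq(c_*/2)\mathrm{Id}$ on $\mathcal G$, the chain rule gives (10).
- In Lemma C.4, compose with $N$ and use the chain rule.

Corollary C.3 and the proof of Theorem 3.3 use only these lemmas and (8), so they apply unchanged. ∎
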